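# Exceptional sets for optimality conditions in nonsmooth fractional multiobjective optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Chuong and Kim obtained a Karush–Kuhn–Tucker condition for fractional multiobjective problems with locally Lipschitz data, in which the limiting subdifferentials of the numerators and denominators appear separately. They assumed the numerators to be nonpositive at the solution. We show that this assumption cannot be dropped. For problems in $\mathbb R^d$ satisfying their constraint qualification, we then study the set of points at which the condition can fail without it. For given denominators this exceptional set is $\sigma$-porous. Suppose that, at the solution, the numerators are nonnegative and both they and the distance to the feasible set are directionally differentiable. Then the exceptional set is a countable union of sets whose complements satisfy a John condition. This description is exact for one objective, even with smooth numerators, and it fails in the plane for general Lipschitz numerators. For $d\ge2$ and any number of objectives, the exceptional set can have Hausdorff dimension $d$. We also construct solvable generalized convex-affine problems whose Mond–Weir dual is infeasible.

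**Keywords** Fractional multiobjective programming · Optimality condition · Duality · Limiting/Mordukhovich subdifferential · John condition · Porous set

**Mathematics Subject Classification** 49J52 · 90C29 · 90C32 · 90C46

## 1 Introduction

Optimality conditions for *fractional multiobjective optimization problems* are easiest to use when the numerators $p_k$ and the denominators $q_k$ are differentiated separately. Chuong and Kim (2016) established such a condition for locally Lipschitz data in terms of the limiting/Mordukhovich subdifferential. Under a constraint qualification, a weakly efficient solution $\bar x$ satisfies

$$0\in\sum_k\lambda_k\Big(\partial p_k(\bar x)-\frac{p_k(\bar x)}{q_k(\bar x)}\,\partial q_k(\bar x)\Big)+\text{constraint terms},\qquad \lambda\in\mathbb R^m_+\setminus\{0\}. \tag{1.1}$$

Their sufficient conditions and their dual problem are built on this inclusion. The theorem assumes that $p_k(\bar x)\le0$ for all $k$. This is presented as a convenience, but it excludes the familiar case of a ratio of two positive quantities. In that case the calculus produces $\partial(-q_k)$ instead of $-\partial q_k$, as in Bao et al. (2007), and the two sets may differ. Subtracting a multiple of $q_k$ from $p_k$ restores the sign, but it changes $\partial p_k$ and hence the condition.

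As far as we know, the available results for positive numerators require some regularity of the denominators. For one objective, (1.1) is essentially the *lifted stationarity* of Boţ et al. (2022). They derive it from the difference rule of Mordukhovich et al. (2006) when the denominator has Fréchet subgradients at all nearby points. By Rademacher's theorem, arguments based on Fréchet subgradients confine the failure of (1.1) to a null set. However, the points at which a Lipschitz function has no Fréchet subgradient can form a residual set. Comparison with the Clarke subdifferential does not help either, since in dimension at least two it may differ from the limiting one almost everywhere (Borwein et al. 1996).

In this work we ask how far the sign assumption can be removed in $\mathbb R^d$. We fix arbitrary positive locally Lipschitz denominators and call a point *exceptional* if it solves some problem with these denominators, satisfies the constraint qualification, and violates (1.1). We first prove that the exceptional points form a $\sigma$-porous set, which is thus both null and of first category.

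Our main result concerns problems whose numerators are nonnegative and directionally differentiable at the solution, and whose feasible set has a directionally differentiable distance function there. For such problems the exceptional points lie in countably many *co-John sets*, that is, sets whose complements satisfy the twisted cone condition of John (1961). Conversely, for one objective, any countable union of co-John sets is exceptional for a single denominator, with smooth numerators and no constraints. This is an exact description in the spirit of Zajíček's (1979) theorem on the nondifferentiability sets of convex functions. Here, however, the exceptional sets need not lie on hypersurfaces: for $d\ge2$ and any number of objectives they can have Hausdorff dimension $d$. The upper estimate comes from a descent argument applied to a *reflected* problem, and the converse from an envelope of paraboloids.

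We do not determine the exact class of exceptional sets for a fixed number $m\ge2$ of objectives, or for general Lipschitz numerators. In these cases we give upper and lower estimates. A planar example shows that general Lipschitz numerators lead to a strictly larger class.

Section 2 collects the tools. Section 3 proves optimality conditions without the sign assumption, and Sect. 4 shows to what extent they are sharp. Section 5 treats duality.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $\rho_A(x)$ for the distance from $x$ to $A$. We put $K:=\{1,\dots,m\}$ and $\Delta:=\{\lambda\in\mathbb R^m_+\mid\sum_k\lambda_k=1\}$.

Let $\varphi:\mathbb R^d\to\mathbb R$ be locally Lipschitz. Its *Fréchet subdifferential* $\widehat\partial\varphi(\bar x)$ consists of all $v$ such that
$$\varphi(x)\ge\varphi(\bar x)+\langle v,x-\bar x\rangle+o(|x-\bar x|).$$
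Its *Fréchet superdifferential* is $\widehat\partial^+\varphi(\bar x):=-\widehat\partial(-\varphi)(\bar x)$. The *limiting subdifferential* $\partial\varphi(\bar x)$ consists of all limits of vectors $v_j\in\widehat\partial\varphi(x_j)$ with $x_j\to\bar x$. The limiting normal cone to a locally closed set $C$ is denoted by $N(\bar x;C)$.

The following facts can be found in Mordukhovich (2006) and Rockafellar and Wets (1998). The mapping $\partial\varphi$ has nonempty values and closed graph, and it is bounded by the local Lipschitz constant. It contains $0$ at local minimizers. Adding a function that is strictly differentiable at $\bar x$ translates both $\partial\varphi(\bar x)$ and $\widehat\partial^+\varphi(\bar x)$ by its gradient. One has $\partial\rho_C(x)\subset N(x;C)$ for $x\in C$, and

$$\partial\Big(\max_{k\in K}\varphi_k+\varphi_0\Big)(x)\subset\bigcup_{\lambda\in\Delta}\Big(\sum_{k\in K}\lambda_k\partial\varphi_k(x)+\partial\varphi_0(x)\Big). \tag{2.1}$$

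The subdifferential of a finite minimum lies in the union of the subdifferentials of the active functions. Finally, if $P$ is Lipschitz and positively homogeneous, then $\partial P(w)\subset\partial P(0)$ for all $w$.

**Lemma 2.1** *Let $\varphi$ be locally Lipschitz.*

(i) *If $\varphi\ge\varphi(\bar x)-\varepsilon_jr_j$ on $B(\bar x,r_j)$ for positive sequences $\varepsilon_j,r_j\to0$, then $0\in\partial\varphi(\bar x)$.*

(ii) *If $\varphi$ is directionally differentiable at $\bar x$, then $P:=\varphi'(\bar x;\cdot)$ is Lipschitz and positively homogeneous, $\varphi(x)=\varphi(\bar x)+P(x-\bar x)+o(|x-\bar x|)$, and $\partial P(0)\subset\partial\varphi(\bar x)$.*

(iii) *If $\varphi$ is bounded and $v\in\widehat\partial^+\varphi(\bar x)$, then there is $p\in C^1(\mathbb R^d)$ with $p(\bar x)=\varphi(\bar x)$, $\nabla p(\bar x)=v$, and $p>\varphi$ elsewhere.*

*Proof* (i) The function $\varphi+2\varepsilon_j|\cdot-\bar x|$ attains its minimum over $B(\bar x,r_j)$ at an interior point. There $\varphi$ has a subgradient of norm at most $2\varepsilon_j$. Let $j\to\infty$.

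(ii) The functions $\varphi_t(w):=(\varphi(\bar x+tw)-\varphi(\bar x))/t$ are equi-Lipschitz on bounded sets as $t\downarrow0$, so they converge to $P$ locally uniformly. This gives the first two assertions. Let $v\in\widehat\partial P(w)$ and $\varepsilon>0$. Then $P-\langle v,\cdot\rangle+\varepsilon|\cdot-w|$ has a strict local minimum at $w$. For small $t$, the same expression with $\varphi_t$ in place of $P$ has a local minimizer $w_t$ near $w$. Hence $\partial\varphi(\bar x+tw_t)$ meets $B(v,\varepsilon)$. Letting $t\to0$ and $\varepsilon\to0$ gives $v\in\partial\varphi(\bar x)$. Since this set is closed, it contains $\partial P(0)$.

(iii) Such a function exists near $\bar x$ by Rockafellar and Wets (1998, Proposition 8.5). Join it to the constant $1+\sup\varphi$ with a smooth cutoff. □

The next lemma is a standard form of the existence of descent curves (cf. Drusvyatskiy et al. 2015).

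**Lemma 2.2** *Let $\varphi$ be locally Lipschitz and $b>0$. Suppose that $|v|>b$ for all $v\in\partial\varphi(x)$ and $x\in B(y,\ell)$. Then there is a $1$-Lipschitz curve $\gamma:[0,\ell]\to\mathbb R^d$ with $\gamma(0)=y$ and $\varphi(\gamma(s))\le\varphi(y)-bs$ for all $s$.*

*Proof* Fix $n\in\mathbb N$ and put $x_0:=y$. For $i<n$, let $x_{i+1}$ minimize $\varphi+b|\cdot-x_i|$ over $B(x_i,\ell/n)\subset B(y,\ell)$. An interior minimizer would yield a subgradient of $\varphi$ of norm at most $b$. Thus $|x_{i+1}-x_i|=\ell/n$ and $\varphi(x_{i+1})\le\varphi(x_i)-b\ell/n$. Apply the Arzelà–Ascoli theorem to the resulting polygonal curves as $n\to\infty$. □

**Definition 2.3** Let $A\subset\mathbb R^d$.

(i) An *escape curve* for $A$ from $y$, with constants $c\in(0,1]$ and $\ell>0$, is a $1$-Lipschitz curve $\gamma:[0,\ell]\to\mathbb R^d$ such that
$$\gamma(0)=y,\qquad\rho_A(\gamma(s))\ge cs\quad\forall s\in[0,\ell].$$

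(ii) The set $A$ is *co-John* if, for some fixed $c$ and $\ell$, there is an escape curve from every $y\in\mathbb R^d$. It is *monotone co-John*, with direction a unit vector $e$, if these curves can be chosen so that $\langle e,\gamma(\cdot)\rangle$ is nondecreasing.

(iii) The set $A$ is *porous* if there are $\beta,r_0>0$ such that every ball $B(x,r)$ with $x\in A$ and $r\le r_0$ contains an open ball of radius $\beta r$ disjoint from $A$.

Countable unions of co-John sets and of porous sets are called *$\sigma$-co-John* and *$\sigma$-porous*, respectively.

These properties pass to subsets, and those in (ii) pass to closures. Co-John sets are porous, and $\sigma$-porous sets are null and of first category. On the line an escape curve cannot cross a point of $A$, so distinct points of a co-John set are at least $2c\ell$ apart. Hence the $\sigma$-co-John subsets of $\mathbb R$ are exactly the countable ones.

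## 3 Optimality conditions without the sign assumption

Let $\Omega\subset\mathbb R^d$ be locally closed, and let $I,J$ be finite, possibly empty, index sets. Consider the problem

$$\min_{\mathbb R^m_+}\Big\{f(x):=\Big(\frac{p_1(x)}{q_1(x)},\dots,\frac{p_m(x)}{q_m(x)}\Big)\ \Big|\ x\in C\Big\}, \tag{P}$$

$$C:=\{x\in\Omega\mid g_i(x)\le0,\ i\in I,\ h_j(x)=0,\ j\in J\}.$$

All functions are locally Lipschitz on $\mathbb R^d$ and $q_k>0$. *No sign is imposed on the $p_k$.*

A point $\bar x\in C$ is *weakly efficient*, written $\bar x\in\mathcal S^w(P)$, if no $x\in C$ satisfies $f_k(x)<f_k(\bar x)$ for all $k$. It is *efficient*, written $\bar x\in\mathcal S(P)$, if no $x\in C$ satisfies $f(x)-f(\bar x)\in-\mathbb R^m_+\setminus\{0\}$.

For $\bar x\in C$, let $\mathcal M(\bar x)$ be the union of the sets

$$\sum_{i\in I}\mu_i\partial g_i(\bar x)+\sum_{j\in J}\eta_j\big(\partial h_j(\bar x)\cup\partial(-h_j)(\bar x)\big)+N(\bar x;\Omega) \tag{3.1}$$

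over all $\mu_i,\eta_j\ge0$ with $\mu_ig_i(\bar x)=0$. Condition (CQ) holds at $\bar x$ if such a set contains $0$ only when $\mu=0$ and $\eta=0$. It implies $N(\bar x;C)\subset\mathcal M(\bar x)$; see Chuong and Kim (2016, (3.8)–(3.9)). The Karush–Kuhn–Tucker condition under study is

$$0\in\sum_{k\in K}\lambda_k\big(\partial p_k(\bar x)-f_k(\bar x)\partial q_k(\bar x)\big)+\mathcal M(\bar x)\quad\text{for some }\lambda\in\Delta. \tag{KKT}$$

By Chuong and Kim (2016, Theorem 3.3), it holds at every $\bar x\in\mathcal S^w(P)$ that satisfies (CQ) and $p_k(\bar x)\le0$ for all $k$. The last assumption cannot be omitted.

**Example 3.1** Let $\Omega:=(-1,1)^2$, $I=J=\emptyset$, and
$$p_1(x):=2-x_2,\quad q_1(x):=2-\min\{|x_1|,1\},\quad p_2(x):=2+x_2,\quad q_2(x):=1.$$
Then $\mathcal S(P)=\{0\}\times(-1,1)$, and (CQ) holds trivially. At every efficient point $\partial q_1=\{(\pm1,0)\}$. The first coordinate of (KKT) therefore forces $\lambda_1=0$, and the second then forces $\lambda_2=0$. So no efficient solution satisfies (KKT), although the numerators are affine and the denominators are concave on $\Omega$.

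**Definition 3.2** Fix $q=(q_1,\dots,q_m)$.

(i) The *exceptional set* $E(q)$ consists of all $\bar x$ for which some problem (P) with denominators $q$ has the following properties: $\bar x\in\mathcal S^w(P)$, (CQ) holds at $\bar x$, and (KKT) fails at $\bar x$.

(ii) We write $\bar x\in E_{\rm dir}(q)$ if this problem can be chosen so that $\rho_C$, all the $p_k$, and those $q_k$ for which $p_k(\bar x)<0$ are directionally differentiable at $\bar x$.

(iii) We write $\bar x\in E_{\rm sm}(q)$ if it can be chosen so that $\Omega=\mathbb R^d$, $I=J=\emptyset$, $\bar x\in\mathcal S(P)$, and all the $p_k$ are of class $C^1$ with $p_k(\bar x)>0$.

Clearly $E_{\rm sm}(q)\subset E_{\rm dir}(q)\subset E(q)$. The requirement on $\rho_C$ in (ii) holds, for instance, when $C$ is convex or semialgebraic. When the numerators are nonnegative at $\bar x$, (ii) places no restriction on $q$.

**Lemma 3.3** *Let $\bar x\in\mathcal S^w(P)$, and put $\tau_k:=\max\{f_k(\bar x),0\}$ and $a_k:=p_k+(\tau_k-f_k(\bar x))q_k$. Then there is $L>0$ such that*

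$$\max_{k\in K}\big\{a_k(y)-a_k(\bar x)-\tau_k\big(q_k(y)-q_k(\bar x)\big)\big\}+L\rho_C(y)\ge0\quad\forall y\in B(\bar x,1). \tag{3.2}$$

*If (CQ) holds and (KKT) fails at $\bar x$, then*

$$0\notin\sum_{k\in K}\lambda_k\big(\partial a_k(\bar x)-\tau_k\partial q_k(\bar x)\big)+N(\bar x;C)\quad\forall\lambda\in\Delta. \tag{3.3}$$

*Proof* The maximum in (3.2) equals $F(y):=\max_k\{p_k(y)-f_k(\bar x)q_k(y)\}$, which is nonnegative on $C$. So (3.2) holds with any Lipschitz constant $L$ of $F$ on $B(\bar x,3)$.

If $f_k(\bar x)\ge0$, then $a_k=p_k$ and $\tau_k=f_k(\bar x)$. Otherwise $\tau_k=0$ and $a_k=p_k+|f_k(\bar x)|q_k$. In both cases
$$\partial a_k(\bar x)-\tau_k\partial q_k(\bar x)\subset\partial p_k(\bar x)-f_k(\bar x)\partial q_k(\bar x).$$
Since $N(\bar x;C)\subset\mathcal M(\bar x)$, (3.3) follows. □

Our first theorem needs no further assumption on the data. Its proof uses the affine approximability of Lipschitz mappings (cf. Bates et al. 1999).

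**Theorem 3.4** *For all positive locally Lipschitz denominators $q$, the set $E(q)$ is $\sigma$-porous.*

*Proof* For $0<\varepsilon\le1$, let $G_\varepsilon$ be the set of all $x$ for which there are $r\in(0,\varepsilon]$ and a linear map $V:\mathbb R^d\to\mathbb R^m$ with
$$|q(y)-q(x)-V(y-x)|\le\varepsilon r\quad\forall y\in B(x,r).$$

We first show that a point $\bar x\in\bigcap_jG_{1/j}$ is not exceptional. The corresponding maps $V_j$ are bounded, because $q$ is Lipschitz near $\bar x$. Passing to a subsequence, we find vectors $v_k$ and positive numbers $\varepsilon_j,r_j\to0$ with
$$|q_k(y)-q_k(\bar x)-\langle v_k,y-\bar x\rangle|\le\varepsilon_jr_j\quad\forall y\in B(\bar x,r_j),\ k\in K.$$
Lemma 2.1(i) gives $v_k\in\partial q_k(\bar x)$. Let $\bar x\in\mathcal S^w(P)$ for some problem with denominators $q$. By (3.2), Lemma 2.1(i) also applies to
$$y\mapsto\max_k\{a_k(y)-a_k(\bar x)-\tau_k\langle v_k,y-\bar x\rangle\}+L\rho_C(y).$$
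Together with (2.1), this shows that (3.3) is false. Hence $\bar x\notin E(q)$.

It remains to show that $B(0,R)\setminus G_\varepsilon$ is porous for all $R$ and $\varepsilon$. Let $M$ be a Lipschitz constant of $q$ on $B(0,R+1)$. By Rademacher's theorem, every $M$-Lipschitz map $B(0,1)\to\mathbb R^m$ is at uniform distance less than $\varepsilon t/2$ from an affine map on some ball $B(z,2t)\subset B(0,1)$ with $t>0$. The same ball works for all uniformly close maps. The $M$-Lipschitz maps vanishing at $0$ form a compact family, so $t$ can always be chosen at least some fixed $\beta>0$.

By rescaling, every ball $B(x,r)$ with $|x|\le R$ and $r\le\varepsilon$ contains a ball $B(z,2t)$ with $t\ge\beta r$ on which $q$ is within $\varepsilon t/2$ of an affine map. Then $B(z,t)\subset G_\varepsilon$. □

For $E_{\rm dir}(q)$ one can say much more. The idea is to regard (3.2) as a function of the solution $\bar x$ instead of the competitor $y$. This reflection reverses the sign in front of the denominators, so that the calculus produces $\partial q_k$ instead of $\partial(-q_k)$.

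**Lemma 3.5** *Let $P_0,\dots,P_m$ be positively homogeneous Lipschitz functions, let $\tau\in\mathbb R^m_+$, and suppose that*

$$0\notin\sum_{k\in K}\lambda_k\big(\partial P_k(0)-\tau_k\partial q_k(\bar x)\big)+\partial P_0(0)\quad\forall\lambda\in\Delta. \tag{3.4}$$

*Put*

$$\Phi(y,z):=\max_{k\in K}\big\{P_k(y-z)-\tau_k\big(q_k(y)-q_k(z)\big)\big\}+P_0(y-z).$$

*Then there are $\varepsilon,r>0$ such that, for every $\delta>0$, the set*

$$A_\delta:=\{z\in B(\bar x,r)\mid\Phi(y,z)\ge-\varepsilon|y-z|\ \ \forall y\in B(z,\delta)\}$$

*is co-John.*

*Proof* By (2.1) and the inclusions $\partial P_k(w)\subset\partial P_k(0)$, every limiting subgradient of $\Phi(y,\cdot)$ at $z$ belongs to
$$-\Big[\sum_{k\in K}\lambda_k\big(\partial P_k(0)-\tau_k\partial q_k(z)\big)+\partial P_0(0)\Big]$$
for some $\lambda\in\Delta$. These sets do not depend on $y$. By (3.4), compactness, and the closedness of the graphs of the $\partial q_k$, there are $b,r>0$ such that all their elements have norm greater than $b$ whenever $z\in B(\bar x,3r)$. Let $M\ge b$ be a common Lipschitz constant of the functions $\Phi(y,\cdot)$ on $B(\bar x,3r)$. Put
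$$\varepsilon:=b/4,\qquad c:=b/(2M),\qquad\ell:=\min\{r,\delta/2\}.$$

If $y\notin B(\bar x,2r)$, the constant curve is an escape curve from $y$. Let $y\in B(\bar x,2r)$. Since $\Phi(y,y)=0$, Lemma 2.2 provides a $1$-Lipschitz curve $\gamma:[0,\ell]\to B(\bar x,3r)$ starting at $y$ with
$$\Phi(y,\gamma(s))\le-bs.$$
Take $z\in A_\delta$ and $s\in[0,\ell]$. If $|z-\gamma(s)|\le s$, then $|y-z|\le2s\le\delta$, and so $\Phi(y,z)\ge-2\varepsilon s=-bs/2$. Therefore
$$M|z-\gamma(s)|\ge\Phi(y,z)-\Phi(y,\gamma(s))\ge bs/2.$$
In either case $|z-\gamma(s)|\ge cs$, so $\gamma$ is an escape curve. □

**Theorem 3.6** *For all positive locally Lipschitz denominators $q$, the set $E_{\rm dir}(q)$ is $\sigma$-co-John. In particular, it is countable when $d=1$.*

*Proof* For each $x\in E_{\rm dir}(q)$, fix a problem as in Definition 3.2(ii). In the notation of Lemma 3.3, put
$$P^x_k:=a_k'(x;\cdot),\qquad P_0^x:=L\rho_C'(x;\cdot),\qquad\tau^x:=\tau.$$
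Let $\Phi^x$ be the corresponding function from Lemma 3.5. By (3.3) and Lemma 2.1(ii), condition (3.4) holds at $x$. Let $\varepsilon_x$, $r_x$ and $A^x_\delta$ be given by Lemma 3.5. By (3.2) and Lemma 2.1(ii),

$$\liminf_{y\to x}\frac{\Phi^x(y,x)}{|y-x|}\ge0. \tag{3.5}$$

Regard $\theta_x:=(x,P^x,\tau^x)$ as a point of the separable metric space $\mathbb R^d\times C(\mathbb S)^{m+1}\times\mathbb R^m$, where $\mathbb S$ is the unit sphere. Let $M_x$ be a Lipschitz constant of $q$ on $B(x,r_x+1)$. Let $U_x$ be the open neighborhood of $\theta_x$ consisting of all $(z,P,\tau)$ with
$$|z-x|<r_x,\qquad\sum_{k=0}^m\max_{\mathbb S}|P_k-P^x_k|+M_x|\tau-\tau^x|<\frac{\varepsilon_x}2.$$
If $z\in E_{\rm dir}(q)$ and $\theta_z\in U_x$, then
$$|\Phi^x(y,z)-\Phi^z(y,z)|\le\frac{\varepsilon_x}2|y-z|\quad\forall y\in B(z,1).$$
Combining this with (3.5) at $z$, we get $z\in A^x_{1/j}$ for some $j\in\mathbb N$.

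By the Lindelöf property, countably many of the sets $U_x$ cover all the points $\theta_z$. Hence countably many of the co-John sets $A^x_{1/j}$ cover $E_{\rm dir}(q)$. □

For convex or smooth numerators and a convex feasible set, the same lemma gives a criterion at a prescribed point: a single failure of (KKT) restricts the shape of the whole solution set nearby.

**Theorem 3.7** *Let $\bar x\in\mathcal S^w(P)$ satisfy (CQ). Assume that $p_k(\bar x)\ge0$ for all $k$, and that the sets $\partial p_k(\bar x)$ and $N(\bar x;C)$ are convex. If (KKT) fails at $\bar x$, then $\mathcal S^w(P)\cap B(\bar x,\delta)$ is co-John for some $\delta>0$.*

*Proof* As in Lemma 3.3, there is a single $L$ such that

$$\max_k\big\{p_k(y)-p_k(z)-f_k(z)\big(q_k(y)-q_k(z)\big)\big\}+L\big(\rho_C(y)-\rho_C(z)\big)\ge0 \tag{3.6}$$

for all $y\in B(\bar x,1)$ and $z\in\mathcal S^w(P)\cap B(\bar x,1)$. Let $\tau:=f(\bar x)$, and let $P_k$ and $P_0$ be the Clarke directional derivatives of $p_k$ and $L\rho_C$ at $\bar x$. Then
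$$\partial P_k(0)=\operatorname{co}\partial p_k(\bar x)=\partial p_k(\bar x),\qquad\partial P_0(0)=L\operatorname{co}\partial\rho_C(\bar x)\subset N(\bar x;C).$$
So (3.3) implies (3.4).

As $y,z\to\bar x$, we have $f_k(z)\to\tau_k$ and $p_k(y)-p_k(z)\le P_k(y-z)+o(|y-z|)$. The same estimate holds for $L\rho_C$ and $P_0$. Thus (3.6) shows that $\mathcal S^w(P)\cap B(\bar x,\delta)\subset A_\delta$ for small $\delta$, and Lemma 3.5 applies. □

**Remark 3.8** If $d=1$ and $m\ge2$, then $E(q)=\emptyset$. Indeed, let $\bar x\in\mathcal S^w(P)$ satisfy (CQ), and put $G_k:=\partial p_k(\bar x)-f_k(\bar x)\partial q_k(\bar x)\subset\mathbb R$. Since $\partial(-q_k)\subset-\operatorname{co}\partial q_k$, (3.2) and (2.1) give
$$0\in\sum_k\lambda_k\operatorname{co}G_k+N(\bar x;C)\quad\text{for some }\lambda\in\Delta.$$
Suppose that (KKT) fails. Then no $G_k$ contains $0$, and no two of them with different indices contain numbers of opposite signs. As $m\ge2$, they all lie in one open half-line. The cone $N(\bar x;C)$ must then contain the opposite half-line, which gives (KKT) after all. All the examples of Chuong and Kim (2016) have $d=1$ and $m=2$.

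## 4 Sharpness of the optimality conditions

This section proves a converse of Theorem 3.6. The following construction is the main step. We record where the constructed function is nonsmooth, because this will allow us to superpose countably many such functions.

**Lemma 4.1** *Let $A\subset\mathbb R^d$ be a nonempty closed co-John set. Let $e:=0$ or, if $A$ is monotone, let $e$ be its direction. Then there are a bounded $1$-Lipschitz function $u\ge0$ with zero set $A$, a closed set $T\supset A$, and an open set $W\supset A$ such that:*

(i) *$u$ is of class $C^1$ outside $T$;*

(ii) *$\partial(-u)(x)\cap\mathbb R_+e=\emptyset$ for all $x\in W$;*

(iii) *for $x\in T\setminus A$, the set $\partial(-u)(x)$ is finite and the set $\widehat\partial^+(-u)(x)$ is infinite.*

*Proof* Choose escape curves $\gamma_y$ with constants $c,\ell$ and with $\langle e,\gamma_y(\cdot)\rangle$ nondecreasing. Put
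$$\rho:=\rho_A,\qquad\bar\rho:=\min\{\rho,\ell\},\qquad\kappa:=c/3,\qquad\theta:=\kappa^2/40.$$
We have $\rho(\gamma_y(s))\ge\max\{cs,\bar\rho(y)-s\}$. Distinguishing the cases $s\ge\bar\rho(y)/2$ and $s<\bar\rho(y)/2$, we obtain

$$\kappa\big(s+\bar\rho(y)\big)\le\rho(\gamma_y(s))\le s+\rho(y)\quad\forall s\in[0,\ell]. \tag{4.1}$$

*Step 1: a family of balls.* For $j\ge0$, put $r_j:=\frac{\kappa\ell}2(1+\theta)^{-j}$. Choose a lattice $Z_j$ such that every point of $\mathbb R^d$ is within $\theta r_j/20$ of $Z_j$. Call $(y,j)$ *admissible* if $y\notin A$ and $2r_j\ge\kappa\bar\rho(y)$. For such a pair, put
$$s(y,j):=2r_j/\kappa-\bar\rho(y)\in[0,\ell],$$
and choose $z(y,j)\in Z_j$ within $\theta r_j/20$ of $\gamma_y(s(y,j))$. Let $\mathcal B$ be the set of all the balls $B(z(y,j),r_j)$.

By (4.1), $\rho\ge r_j/2$ on such a ball. If $j\ge1$, admissibility forces $\bar\rho(y)=\rho(y)$, and (4.1) also gives $\rho\le4r_j/\kappa$ on the ball. Consequently, every compact set disjoint from $A$ meets only finitely many balls of $\mathcal B$.

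*Step 2: the function.* For $B=B(z,r)\in\mathcal B$, let
$$\varphi_B(x):=\frac{r^2-|x-z|^2}{2r},\qquad\text{and put}\qquad u:=\sup_{B\in\mathcal B}\max\{\varphi_B,0\}.$$
Then $u$ is bounded, is $1$-Lipschitz, and vanishes on $A$.

For $y\notin A$, let $j$ be the largest index for which $(y,j)$ is admissible; note that $(y,0)$ always is. Then $s(y,j)<\theta\bar\rho(y)\le2\theta r_j/\kappa$. Hence $|y-z(y,j)|\le3\theta r_j/\kappa\le r_j/2$, and

$$u(y)\ge\tfrac38r_j\ge\tfrac3{16}\kappa\bar\rho(y)>0. \tag{4.2}$$

*Step 3: proof of (i) and (iii).* Near a point $x\notin A$, the function $u$ is the maximum of finitely many $\varphi_B$. Call $B=B(z,r)$ *active* at $x$ if $\varphi_B(x)=u(x)$, and write
$$w_B:=-\nabla\varphi_B(x)=(x-z)/r.$$
For an active ball, $0<u(x)=r(1-|w_B|^2)/2$. So $w_B$ determines $r$, and then also $z$. Thus distinct active balls have distinct vectors $w_B$.

Let $T$ consist of $A$ and of all points outside $A$ with at least two active balls. Its complement is open, and $u$ is smooth there. At $x\notin A$, the set $\partial(-u)(x)$ lies in the finite set of active vectors $w_B$, whereas $\widehat\partial^+(-u)(x)$ contains their convex hull. This proves (i) and (iii).

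*Step 4: proof of (ii).* Let $W:=\{x\mid\rho(x)<r_0/2\}$. Let $B=B(z,r)$ be active at $x\in W\setminus A$, where $z=z(y,j)$ and $r=r_j$. We claim that

$$|w_B-te|>\theta\quad\forall t\ge0. \tag{4.3}$$

Since $\rho\ge r/2$ on $B$, we have $j\ge1$. The pair $(y,j-1)$ is admissible and gives a ball $B'=B(z+\zeta,(1+\theta)r)\in\mathcal B$. Since $s(y,j-1)-s(y,j)=2\theta r/\kappa$, the choice of the centers yields
$$|\zeta|\le3\theta r/\kappa,\qquad\langle e,\zeta\rangle\ge-\theta r/8.$$
Suppose that (4.3) fails for some $t$. If $e\ne0$, then $t\le2$, because $|w_B|<1$. In both cases $\langle w_B,\zeta\rangle\ge-\theta r/4-3\theta^2r/\kappa$. Therefore
$$\varphi_{B'}(x)-\varphi_B(x)\ge\frac{\theta r}2+\langle w_B,\zeta\rangle-\frac{|\zeta|^2}{2r}\ge\theta r\Big(\frac14-\frac{3\theta}\kappa-\frac{9\theta}{2\kappa^2}\Big)>0.$$
This contradicts the activity of $B$ and proves (4.3).

Now let $x\in A$. Then $0\in\widehat\partial^+(-u)(x)$. If $\widehat\partial(-u)(x)$ were nonempty, $u$ would be differentiable at $x$ with zero gradient. This is impossible, since (4.2) gives $u(\gamma_x(s))\ge3\kappa cs/16$.

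So every Fréchet subgradient of $-u$ at a point of $W$ has distance at least $\theta$ from $\mathbb R_+e$. Passing to limits gives (ii). □

**Theorem 4.2** *Let $A\subset\mathbb R^d$.*

(i) *Let $m=1$. If $A$ is $\sigma$-co-John, then there is a Lipschitz function $q:\mathbb R^d\to[1,2]$ with $A\subset E_{\rm sm}(q)$.*

(ii) *Let $m\ge2$ and $d\ge2$. If $A$ is a countable union of monotone co-John sets, then there is a Lipschitz function $q:\mathbb R^d\to[1,2]$ with $A\subset E_{\rm sm}(q,1,\dots,1)$.*

*Proof* Cover $A$ by nonempty closed co-John sets $A_i$, $i\ge1$. In case (ii), take them monotone with directions $e_i$; in case (i), put $e_i:=0$. Let $u_i$ and $T_i$ be given by Lemma 4.1.

Choose bounded $C^1$ functions $\omega_i\ge0$ with bounded gradients such that the zero set of $\omega_i$ is exactly $T_1\cup\dots\cup T_{i-1}$. Scale them so that both the supremum and the Lipschitz constant of $\omega_iu_i$ are at most $2^{-i}$. Put
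$$q:=2-\sum_{i\ge1}\omega_iu_i.$$

Fix $\bar x\in A$, and let $i$ be the least index with $\bar x\in T_i$. Then $\omega_i(\bar x)>0$. We examine the terms of the series at $\bar x$.

- For $j<i$, the function $\omega_ju_j$ is of class $C^1$ near $\bar x$.
- For $j>i$, both $\omega_j$ and $\nabla\omega_j$ vanish at $\bar x$. Hence the Lipschitz constant of $\omega_ju_j$ on $B(\bar x,r)$ tends to $0$ with $r$. By summability, the same is true of $\sum_{j>i}\omega_ju_j$.
- The function $(\omega_i-\omega_i(\bar x))u_i$ is strictly differentiable at $\bar x$. Indeed, it is the sum of a $C^1$ function and a product of two Lipschitz functions vanishing at $\bar x$.

It follows that
$$q=\omega_i(\bar x)(-u_i)+\psi,$$
where $\psi$ is strictly differentiable at $\bar x$.

We claim that there are $v\in\widehat\partial^+q(\bar x)$ and a vector $e$, nonzero in case (ii), with

$$(v+\mathbb R_+e)\cap\partial q(\bar x)=\emptyset. \tag{4.4}$$

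If $\bar x\in A_i$, take $v:=\nabla\psi(\bar x)$ and $e:=e_i$, and use Lemma 4.1(ii). If $\bar x\in T_i\setminus A_i$, then Lemma 4.1(iii) provides $v\in\widehat\partial^+q(\bar x)$ outside the finite set $\partial q(\bar x)$. Take $e:=0$ in case (i). In case (ii) we have $d\ge2$, so some ray from $v$ misses this finite set.

By Lemma 2.1(iii), there is $p_1\in C^1(\mathbb R^d)$ with $p_1(\bar x)=q(\bar x)$, $\nabla p_1(\bar x)=v$, and $p_1>q$ elsewhere. For $k\ge2$, put $p_k(x):=1+\langle e,x-\bar x\rangle$ and $q_k:=1$. The point $\bar x$ is the unique minimizer of $f_1=p_1/q$ on $\mathbb R^d$, so it is efficient, and $f_1(\bar x)=1$.

Condition (KKT) would give
$$\lambda_1(v-v')+(1-\lambda_1)e=0\quad\text{for some }v'\in\partial q(\bar x).$$
Here $\lambda_1>0$, since either $m=1$ or $e\ne0$. Thus $v'\in v+\mathbb R_+e$, contrary to (4.4). □

The next example shows that monotone co-John sets can be large.

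**Example 4.3** Let $d\ge2$ and $0<a<1/2$. Let $F\subset[0,1]$ be the Cantor set obtained by keeping, at each step, the two end subintervals of relative length $a$. There is $\beta\in(0,1)$ such that every interval of length $t\le1$ contains a point at distance at least $\beta t$ from $F$. We show that
$$A_a:=F\times F\times\mathbb R^{d-2}$$
is monotone co-John in the direction of the first axis.

Fix $y$ and $n\in\mathbb N$, and stay at $y$ until time $2^{-n}$. For $j=-n,\dots,-1$, use the time interval $[2^j,2^{j+1}]$ to move one coordinate: the first if $j$ is even, and the second if $j$ is odd. Increase it at constant speed, by at most $2^j$, to a value at distance at least $\beta2^j$ from $F$.

At a time $s\in[2^j,2^{j+1}]$ with $j>-n$, the other of these two coordinates is at distance at least $\beta2^{j-1}\ge\beta s/4$ from $F$. A uniform limit of these curves as $n\to\infty$ is a monotone escape curve with $c=\beta/4$ and $\ell=1$.

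The Hausdorff dimension of $A_a$ is $d-2+2\log2/\log(1/a)$, which tends to $d$ as $a\uparrow1/2$.

Applying Theorem 4.2 to a countable union of these sets, and recalling Theorem 3.6, we obtain the following.

**Corollary 4.4** (i) *For $m=1$ and $A\subset\mathbb R^d$, the following are equivalent:*

- *$A\subset E_{\rm dir}(q)$ for some $q$;*
- *$A\subset E_{\rm sm}(q)$ for some $q$;*
- *$A$ is $\sigma$-co-John.*

(ii) *For every $d\ge2$ and $m\ge1$, there are Lipschitz denominators $q$ for which $E_{\rm sm}(q)$ has Hausdorff dimension $d$.*

We now turn to numerators that are merely Lipschitz. In this case it suffices to have escape curves from the points of the set itself. By the Arzelà–Ascoli theorem, the boundary of every John domain has this property.

**Theorem 4.5** *Let $A\subset\mathbb R^d$ be nonempty and closed. Suppose that, for some fixed $c$ and $\ell$, there is an escape curve from every point of $A$. Then there is an unconstrained problem (P) with $m=1$ and Lipschitz data such that every point of $A$ is a solution violating (KKT).*

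*Proof* Let
$$u(x):=\max\{cs-|x-\gamma(s)|\},$$
where the maximum is over all $s\in[0,\ell]$ and all escape curves $\gamma$ from points of $A$. It is attained by the Arzelà–Ascoli theorem. The function $u$ is $1$-Lipschitz, satisfies $u\le\min\{\rho_A,c\ell\}$, and vanishes on $A$.

Let $\rho_A(x)<c\ell$, and let $(\gamma,s)$ attain the maximum at $x$. If $\gamma(s)\ne x$, then $u$ increases at unit rate along the segment from $x$ to $\gamma(s)$. If $\gamma(s)=x$, then $s<\ell$ and $u(\gamma(s+t))\ge u(x)+ct$ for small $t>0$. In both cases every Fréchet subgradient of $\varphi:=-u$ at $x$ has norm at least $c$. Hence
$$c\le|v|\le1\quad\forall v\in\partial\varphi(x),\ x\in A.$$

Put $M:=2/c$ and
$$p:=1+M^2c\ell+M\varphi,\qquad q:=1+M^2c\ell+\min\{\varphi,M^2\varphi\}.$$
Then $p\ge q\ge1$, and $p=q$ on $A$. So every $x\in A$ minimizes $p/q$, with value $1$. The elements of $\partial p(x)$ have norms in $[2,M]$, while those of $\partial q(x)$ have norms in $[c,1]\cup[2M,M^2]$. Thus $0\notin\partial p(x)-\partial q(x)$. □

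The following example shows that $E_{\rm dir}(q)$ cannot be replaced by $E(q)$ in Theorem 3.6.

**Example 4.6** Identify $\mathbb R^2$ with $\mathbb C$. Let $n_j:=j+3$, $r_1:=1$ and $r_{j+1}:=r_j/(10n_j)$. Consider the compact set
$$A:=\Big\{\sum_{j\ge1}r_j\xi_j\ \Big|\ \xi_j\in\mathbb C,\ \xi_j^{n_j}=1\Big\}.$$
Fix $x=\sum_jr_j\xi_j\in A$. Put $z_j:=\sum_{i\le j}r_i\xi_i$, and let $A_j$ be the set of points of $A$ whose first $j$ digits are $\xi_1,\dots,\xi_j$. Then $A_j\subset B(z_j,2r_{j+1})$. A point of $A$ whose digits first differ from these at an index $i\le j$ is at distance at least
$$4r_i/n_i-4r_{i+1}=36r_{i+1}\ge36r_{j+1}$$
from $z_j$.

*The set $A$ satisfies the assumption of Theorem 4.5.* For $j\ge1$, define a path in two parts. First follow the shorter arc of the circle about $z_j$ from $z_j+3r_{j+1}\xi_{j+1}$ to $z_j+3r_{j+1}\xi_j$. Then follow the segment
$$z_j+t\xi_j,\qquad3r_{j+1}\le t\le2r_j,$$
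which ends at $z_{j-1}+3r_j\xi_j$. This path has length at most $3r_j$. Concatenating these paths in decreasing order of $j$ gives a curve issuing from $x$.

On the $j$th arc, the distance to $A$ is at least $r_{j+1}$, and the length travelled is at most $14r_{j+1}$. On the $j$th segment, the length travelled is at most $6t$. The distance to $A$ there is at least $t/3$, because $A_{j-1}\subset B(z_{j-1},r_j+2r_{j+1})$ and the rest of $A$ is at least $36r_j$ away from $z_{j-1}$. Parametrizing by arc length, we obtain an escape curve with $c=1/18$ and $\ell=1$.

*The set $A$ is not $\sigma$-co-John.* Otherwise, by Baire's theorem, some closed co-John set $A'$, with constants $c$ and $\ell$, contains $A_j$ for some $x\in A$ and all large $j$. Then $\rho_{A'}\le4r_{j+1}/n_{j+1}$ on the boundary of $B(z_j,r_{j+1})$, and $\rho_{A'}\le2r_{j+1}$ inside this disk. For large $j$, an escape curve from $z_j$ must therefore cross the boundary, and it does so at a time $s\ge r_{j+1}$. This gives $c\le4/n_{j+1}$, which is false for large $j$.

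## 5 Duality without the sign assumption

The Mond–Weir dual problem of Chuong and Kim (2016) maximizes $f(z)$ over a set $C_D$. This set consists of all $(z,\lambda,\mu,\eta)$ with $z\in\Omega$, $\lambda\in\mathbb R^m_+\setminus\{0\}$ and $\mu,\eta\ge0$ such that

$$\begin{aligned}
&0\in\sum_{k\in K}\lambda_k\big(\partial p_k(z)-f_k(z)\partial q_k(z)\big)+\sum_{i\in I}\mu_i\partial g_i(z)+\sum_{j\in J}\eta_j\big(\partial h_j(z)\cup\partial(-h_j)(z)\big)+N(z;\Omega),\\
&\langle\mu,g(z)\rangle+\langle\sigma,h(z)\rangle\ge0\quad\text{whenever }|\sigma|=|\eta|.
\end{aligned}$$

A feasible point of (P) satisfying (KKT) yields a point of $C_D$ with the same objective value. So the existence of such a dual point, which is the first assertion of their strong duality theorem, holds at every weakly efficient solution that satisfies (CQ) and lies outside $E(q)$, whatever the signs of the numerators. We show that, when the solutions are exceptional, the dual problem may have no feasible point at all.

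Suppose that $\Omega$ is open and $I=J=\emptyset$, so that (CQ) is automatic. Their *generalized convex-affine* property at $z\in\Omega$ then means the following: for all $x\in\Omega$, $u_k^*\in\partial p_k(z)$ and $v_k^*\in\partial q_k(z)$, there is $\nu\in\mathbb R^d$ with

$$p_k(x)-p_k(z)\ge\langle u_k^*,\nu\rangle,\qquad q_k(x)-q_k(z)\ge\langle v_k^*,\nu\rangle,\qquad k\in K. \tag{5.1}$$

For positive numerators it would be natural to reverse the second inequality. This makes no difference below, because (5.1) will hold with equalities.

**Theorem 5.1** *Let $A\subset\mathbb R^d$ be a nonempty closed co-John set, and let $m\ge1$. There is a problem (P), posed in $\mathbb R^d$ if $m=1$ and in $\mathbb R^{d+1}$ if $m\ge2$, with the following properties.*

(i) *The set $\Omega$ is open, $I=J=\emptyset$, and the numerators are affine and positive on $\Omega$.*

(ii) *The sets $\mathcal S(P)$ and $\mathcal S^w(P)$ both equal $A$ if $m=1$, and both equal $A\times(-1,1)$ if $m\ge2$.*

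(iii) *At every $z\in\Omega$, (5.1) holds with equalities.*

(iv) *$C_D=\emptyset$.*

*Proof* Take $u$ and $W$ from Lemma 4.1 with $e=0$, and put $q:=2-u/\sup u$. Then $1\le q\le2$, the maximum value $2$ is attained exactly on $A$, and $0\notin\partial q(z)$ for all $z\in W$.

For $m=1$, let $\Omega:=W$ and $f:=1/q$. Properties (i) and (ii) are clear. Every $v^*\in\partial q(z)$ is nonzero, so the equation $\langle v^*,\nu\rangle=q(x)-q(z)$ has a solution $\nu$. This gives (iii). Dual feasibility would require $0\in\partial q(z)$, which proves (iv).

For $m\ge2$, let $\Omega:=W\times(-1,1)$ and
$$f_1(x,s):=\frac{2-s}{q(x)},\qquad f_k(x,s):=\frac{2+s}{1},\quad k\ge2.$$
We have $2f_1+f_2\ge4$, with equality exactly when $x\in A$. So all points of $A\times(-1,1)$ are efficient. If $x\notin A$, then replacing $x$ by a point of $A$ and slightly decreasing $s$ lowers every objective. This proves (ii).

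For (iii), at the point $(z,t)$ and for the competitor $(x,s)$, use the vector $(\nu,s-t)$ with $\nu$ as above. Finally, the first $d$ coordinates of the dual constraint force $\lambda_1=0$, and the last coordinate then forces $\lambda=0$. This proves (iv). □

In particular, the conclusion of Theorem 3.7 cannot be strengthened for $m=1$. Every nonempty closed co-John set is the solution set of a problem with constant numerator for which (KKT) holds nowhere.
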